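# A Dimension-Free Branch-and-Bound Algorithm for Approximately Solving Two-Stage Stochastic Mixed-Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic branch-and-bound method for two-stage stochastic programs with finitely many scenarios, mixed-binary recourse and a bounded continuous first stage. Its tree size is bounded independently of the number of scenarios and of the first-stage dimension. The method tolerates a small violation of nonanticipativity. On a feasible instance it returns one feasible decision per scenario, with expected cost at most the true optimum. Their first-stage parts lie within $\varepsilon R$ of a common point, on average over the worst $\beta$-fraction of scenarios, where $R$ is the first-stage diameter. If its single-scenario conic subproblems are solved by trees with at most $K$ leaves, the method needs $(2K/\beta)^{O(1/\varepsilon^2)}$ nodes. With $m$ binary recourse variables and $L$-Lipschitz costs, $2^{O(m/\varepsilon^2)}$ nodes give a single first-stage decision with certified gap $\varepsilon LR$. Methods that convexify each scenario separately can need a number of nodes exponential in the dimension, even for $m=1$. For small $\varepsilon$ and dimension at least two, a refined form of our exponent is matched, up to a constant factor, by a lower bound on the communication of every decomposition method.

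**Keywords** stochastic programming · mixed-binary recourse · disjunctive decomposition · branch-and-bound · complexity

## 1 Introduction

Decomposition in stochastic mixed-integer programming (SMIP) rests on the hope that a problem with many scenarios is not much harder than its scenarios taken one at a time. We examine this for the two-stage problem

$$F^*=\min_{x\in X}F(x),\qquad F(x)=c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega),\tag{1}$$

where $x\in\mathbb R^d$ and

$$f(x,\omega)=\min\{q(\omega)^\top y:\ Wy\ge r(\omega)-T(\omega)x,\ y\ge0,\ y_j\in\{0,1\}\ (j\in J_2)\}.\tag{2}$$

Infeasible problems have value $+\infty$. We write $m=|J_2|\ge1$ and $h(x,\omega)=c^\top x+f(x,\omega)$. Our standing assumptions are:

**(A1)** $\Omega$ is finite and all probabilities $p_\omega$ are positive.

**(A2)** $X$ is a nonempty polytope of Euclidean diameter at most $R$, where $R>0$.

**(A3)** For each $\omega$, $f(\cdot,\omega)$ is never $-\infty$ on $X$ and is finite somewhere on $X$.

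The recourse may be discontinuous and need not be relatively complete. Some statements also assume:

**(A4)** Every $h(\cdot,\omega)$ is finite and $L$-Lipschitz on $X$ in the Euclidean norm.

With continuous recourse, (1) is convex. Under (A4) it can then be solved to accuracy $\varepsilon LR$ with $O(1/\varepsilon^2)$ trial points in any dimension [16]. Binary recourse variables destroy convexity. Disjunctive decomposition [22, 23] overcomes this for a binary first stage. For a continuous first stage, Ntaimo and Sen [17] branch on hyperplanes in $X$ that come from second-stage disjunctions. They argue that the tree is finite because there are finitely many disjunction variables, but they do not bound its size. This raises the question studied here: can the second-stage disjunctions alone control the size of a first-stage tree?

The guarantees we know of do not settle it. First-stage branching is also used in [2, 7, 24]. Scaled cuts converge to the convex envelope of the expected recourse function [13], and nonconvex cuts are studied in [4]. Explicit complexity bounds are exponential in $d$ [26], require fixed block dimensions [6], or are exponential in the total number $m|\Omega|$ of integer variables [5].

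We answer the question for the following kind of approximation. For $0<\beta\le1$, the mean of $t\in\mathbb R^\Omega$ over its worst $\beta$-fraction is

$$\mathrm{CVaR}_\beta(t)=\max_{\mu\in M}\sum_\omega\mu_\omega t_\omega,\qquad M=\Big\{\mu:\ 0\le\mu_\omega\le p_\omega/\beta,\ \sum_\omega\mu_\omega=1\Big\}.$$

For $0<\varepsilon\le1$, an **$(\varepsilon,\beta)$-solution** consists of points $\hat x,x_\omega\in X$ and real numbers $v_\omega\ge h(x_\omega,\omega)$ such that

$$\sum_\omega p_\omega v_\omega\le F^*,\qquad \mathrm{CVaR}_\beta\big(\|x_\omega-\hat x\|\big)\le\varepsilon R.\tag{3}$$

For $\beta=1$ this bounds the mean disagreement between scenarios, as in stopping rules for progressive hedging [20]. For $\beta\le\min_\omega p_\omega$ it bounds the largest disagreement. Under (A4), we call a number in $[F^*-\varepsilon LR,\,F^*]$ an **$\varepsilon$-bound**. In that case the cost $\sum_\omega p_\omega v_\omega$ of any $(\varepsilon,\beta)$-solution is an $\varepsilon$-bound.

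Our algorithm solves single-scenario mixed-binary conic subproblems. Suppose each is solved by a tree with at most $K$ leaves; $K=2^m$ always suffices. We prove the following.

1. An $(\varepsilon,\beta)$-solution, or a proof of infeasibility, is found with $(2K/\beta)^{O(1/\varepsilon^2)}$ nodes (Theorem 2). For fixed $\varepsilon$ and $\beta$, the first-stage tree is thus polynomial in the size of the single-scenario trees, whatever $d$, $|\Omega|$ and the data may be.
2. Under (A4), $2^{O(m/\varepsilon^2)}$ nodes give one first-stage decision with certified gap $\varepsilon LR$ (Corollary 1). Scenario-wise convexification, as in [7, 17], can need $(20\varepsilon)^{-d}$ nodes when $m=1$ and $d\ge1/\varepsilon^2$ (Theorem 3).
3. For $d\ge2$ and small $\varepsilon$, a communication lower bound matches the refined exponent of Theorem 2 in $d,m,\varepsilon$ and $\beta$ simultaneously (Theorem 4). Its instances have exponentially many rows. Under the Gap Exponential Time Hypothesis, the exponent $m/\varepsilon^2$ is also necessary on instances of polynomial size (Theorem 5).

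Several ingredients are borrowed. Reading a disjunction from the leaves of a second-stage tree follows [23]. Measuring progress by a squared distance while enumerating labels is familiar from core-sets [3] and learning with margins [8]; see also the dimension-free Helly theorem [1]. Our branching rule is built on Talagrand's majorizing measure theorem [25]. The new step is to derive, from arbitrary mixed-binary recourse, one reverse convex inequality whose Gaussian width is bounded independently of $d$ and $|\Omega|$, and to branch on it.

Section 2 collects preliminaries, and Section 3 derives the inequality and the branching rule. Section 4 states and analyzes the algorithm. Section 5 gives an example and the lower bounds, and Section 6 concludes.

## 2 Preliminaries

All norms are Euclidean, and $t^+=\max\{t,0\}$. The symbols $C,C_0,C_1,c_0,c_1$ denote positive universal constants. For $t\ge0$, linear programming duality gives the formula [19]

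$$\mathrm{CVaR}_\beta(t)=\min_{s\ge0}\Big\{s+\beta^{-1}\sum_\omega p_\omega(t_\omega-s)^+\Big\}.\tag{4}$$

Let $Z_\omega=\{(x,v)\in X\times\mathbb R: v\ge h(x,\omega)\}$. Fixing the binary variables and projecting shows that $Z_\omega$ is a union of at most $2^m$ polyhedra. By (A2) and (A3), it is nonempty and $v$ is bounded below on it. Hence the minima over $Z_\omega$ used below are attained.

Consider a subproblem that minimizes a convex function over $Z_\omega$, possibly under a further convex constraint. A **disjunctive certificate** for it is a finite family of nonempty convex sets, called *terms*, with two properties:

- their union contains $Z_\omega$;
- replacing $Z_\omega$ by any one term does not lower the optimal value.

The leaves of a branch-and-bound tree for the subproblem give a certificate after projection to $(x,v)$. They may be strengthened by cuts valid for their mixed-binary points of (2). Complete enumeration gives at most $2^m$ terms. From now on $K$ bounds the number of terms in each certificate used, and

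$$\kappa=\min\{d,\ \ln(2K/\beta)\}\ \ge\ \ln 2 .$$

The *Gaussian width* of a compact set $S\subset\mathbb R^d$ is $w(S)=\mathbb E\max_{s\in S}s^\top\xi$, where $\xi$ is a standard normal vector. We need the majorizing measure theorem in its generic chaining form.

**Theorem 1** [25] *Every nonempty finite set $N\subset\mathbb R^d$ has nonempty subsets $N_0,N_1,\dots$ with $|N_j|\le2^{2^j}$ such that*

$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(s,N_j)\le C_0\,w(N)\qquad\text{for all }s\in N.$$

We may take $N_j=N$ as soon as $2^{2^j}\ge|N|$.

## 3 The Branch-and-Bound Approach

Fix a trial point $\hat x\in X$, and put

$$\gamma=\varepsilon R/3,\qquad \psi(t)=(t-\gamma)^+,\qquad R_\omega=\gamma+\beta\gamma/p_\omega .$$

Thus $p_\omega\psi(R_\omega)=\beta\gamma$. We first solve the feasibility subproblems

$$\delta_\omega=\min\{\|x-\hat x\|:(x,v)\in Z_\omega\}.\tag{5}$$

If $\sum_\omega p_\omega\psi(\delta_\omega)\ge\beta\gamma$, we call $\hat x$ *remote* and set $\Psi=+\infty$. This cannot happen under relatively complete recourse.

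If $\hat x$ is not remote, then $\delta_\omega<R_\omega$ for every $\omega$. For a multiplier $\lambda\ge0$ we then solve the optimality subproblems

$$\varphi_\omega(\lambda)=\min\{v+\lambda\psi(\|x-\hat x\|):\ (x,v)\in Z_\omega,\ \|x-\hat x\|\le R_\omega\},\tag{6}$$

and set

$$\Psi=\Psi(\lambda)=\sum_\omega p_\omega\varphi_\omega(\lambda)-\lambda\beta\gamma .$$

The scenarios are linked only through the scalar $\lambda$. Its best value yields a candidate solution.

**Proposition 1** *If $\hat x$ is not remote, then $\Psi(\lambda)$ attains its maximum over $\lambda\ge0$. At a maximizer there are optimal solutions $(x_\omega,v_\omega)$ of (6) with $\sum_\omega p_\omega v_\omega\le\Psi(\lambda)$ and $\mathrm{CVaR}_\beta(\|x_\omega-\hat x\|)\le\varepsilon R$.*

*Proof* The function $\Psi$ is concave and continuous. Substituting optimal solutions of (5) into (6) shows that $\Psi(\lambda)\to-\infty$ as $\lambda\to\infty$. So a maximizer $\lambda$ exists.

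For a choice of optimal solutions of (6), let $\Delta=\sum_\omega p_\omega\psi(\|x_\omega-\hat x\|)$. Then

$$\sum_\omega p_\omega v_\omega=\Psi(\lambda)+\lambda(\beta\gamma-\Delta).\tag{7}$$

By Danskin's formula, the right derivative of $\Psi$ is $\Delta-\beta\gamma$ when every scenario uses an optimal solution nearest to $\hat x$. The left derivative is $\Delta-\beta\gamma$ when every scenario uses a farthest one.

The nearest choice therefore has $\Delta\le\beta\gamma$, and we keep it if $\lambda=0$. If $\lambda>0$, the farthest choice has $\Delta\ge\beta\gamma$. In that case we switch scenarios one at a time from nearest to farthest until $\Delta\ge\beta\gamma$. Each switch adds at most $p_\omega\psi(R_\omega)=\beta\gamma$.

In both cases $\Delta\le2\beta\gamma$, and the last term of (7) is nonpositive. Taking $s=\gamma$ in (4) bounds the CVaR by $3\gamma=\varepsilon R$. ∎

Next we locate the first-stage points that cost less than $\Psi$. Each term of a certificate contributes one direction.

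**Proposition 2** *Take certificates for (5) if $\hat x$ is remote, and otherwise for (6) with any $\lambda\ge0$. They yield sets $E_\omega$, each of at most $K$ vectors of norm at most one, with the following property. Put $\tau_\omega(u)=\max\{e^\top u: e\in E_\omega\cup\{0\}\}$. Then every $x\in X$ with $F(x)<\Psi$ satisfies*

$$\mathrm{CVaR}_\beta\big(\tau(x-\hat x)\big)\ge\gamma .\tag{8}$$

*Proof* Suppose first that $\hat x$ is not remote. Every term $D$ for scenario $\omega$ is disjoint from the nonempty open convex set

$$O=\{(x,v):\ \|x-\hat x\|<R_\omega,\ \ v+\lambda\psi(\|x-\hat x\|)<\varphi_\omega(\lambda)\}.$$

Hence some $(g,g_0)$ satisfies $g^\top x'+g_0v'<g^\top x+g_0v$ for all $(x',v')\in O$ and $(x,v)\in D$. Put $e=g/\|g\|$ into $E_\omega$, with $e=0$ if $g=0$.

Given $(x,v)\in D$, let $s=(e^\top(x-\hat x))^+$ and $x'=\hat x+se$. Then $\|x'-\hat x\|=s$ and $g^\top x'\ge g^\top x$, so $(x',v)\notin O$. The terms cover $Z_\omega$, and $\psi$ is nondecreasing. Writing $\tau_\omega$ for $\tau_\omega(x-\hat x)$, we conclude that every $(x,v)\in Z_\omega$ satisfies

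$$\tau_\omega\ge R_\omega\quad\text{or}\quad v+\lambda\psi(\tau_\omega)\ge\varphi_\omega(\lambda).\tag{9}$$

Now let $F(x)<\Psi$, and apply (9) with $v=h(x,\omega)$. We claim that

$$\sum_\omega p_\omega\psi(\tau_\omega)\ge\beta\gamma .\tag{10}$$

If $\tau_\omega\ge R_\omega$ for some $\omega$, that summand alone suffices. Otherwise, averaging the second inequality of (9) gives

$$\lambda\Big(\sum_\omega p_\omega\psi(\tau_\omega)-\beta\gamma\Big)\ge\Psi-F(x)>0,$$

and (10) follows.

If $\hat x$ is remote, use the same separation argument with $O=\{(x,v):\|x-\hat x\|<\delta_\omega\}$, and take $E_\omega=\{0\}$ when $\delta_\omega=0$. Every $x$ with $F(x)<\infty$ then has $\tau_\omega\ge\delta_\omega$ for all $\omega$. So (10) holds again.

Finally, apply (4) to $\tau$. The expression in braces is at least $\gamma$ when $s\ge\gamma$. By (10), it is also at least $\gamma$ when $0\le s\le\gamma$. ∎

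The costs and the multiplier do not appear in (8). One could branch on it directly, with one child $e^\top(x-\hat x)\ge\gamma$ for every scenario and term. That would give $|\Omega|K$ children per node. We instead combine directions from different scenarios, so that the children are numerous only when they are far from $\hat x$.

**Proposition 3** *Let $\Lambda=C_1\kappa/\gamma^2$. There are finitely many unit vectors $\pi_i$ and numbers $\rho_i>0$ such that:*

*(a) every $x\in X$ satisfying (8) has $\pi_i^\top(x-\hat x)\ge\rho_i$ for some $i$;*

*(b) $\sum_i\exp(-\Lambda\rho_i^2)\le1/2$.*

*Proof* The function $u\mapsto\mathrm{CVaR}_\beta(\tau(u))$ is the support function of the polytope

$$S=\Big\{\sum_\omega\mu_\omega s_\omega:\ \mu\in M,\ s_\omega\in\operatorname{conv}(E_\omega\cup\{0\})\Big\},$$

which lies in the unit ball. For $\theta>0$, Jensen's inequality and the bounds $\mu_\omega\le p_\omega/\beta$ give

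$$\exp\big(\theta\,\mathrm{CVaR}_\beta(\tau(\xi))\big)\le\beta^{-1}\sum_\omega p_\omega\sum_{e\in E_\omega\cup\{0\}}\exp(\theta e^\top\xi).$$

Taking expectations and using Jensen's inequality again, we get $\exp(\theta w(S))\le(2K/\beta)\exp(\theta^2/2)$. The best $\theta$ gives $w(S)\le\sqrt{2\ln(2K/\beta)}$. Also $w(S)\le\mathbb E\|\xi\|\le\sqrt d$. Hence $w(S)\le\sqrt{2\kappa}$.

Choose a finite set $N\subseteq S$ such that every point of $S$ is within $\gamma/(2R)$ of $N$. By Theorem 1 there are subsets $N_0,\dots,N_J$ of $N$, with $N_J=N$, such that

$$|N_j|\le2\cdot2^{2^j},\qquad \sum_j2^{j/2}\operatorname{dist}(s,N_j)\le4C_0\sqrt{2\kappa}\quad(s\in N).\tag{11}$$

The spare factors 2 and 4 will be used in Proposition 4.

For $s\in N$, let $s_j$ be a nearest point of $N_j$, and let $s_{-1}=0$. Call $s_j-s_{j-1}$ a *link of level $j$*. The links of $s$ sum to $s$. Since $\|s_0\|\le1$, the triangle inequality and (11) give

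$$\sum_j2^{j/2}\|s_j-s_{j-1}\|\le A:=1+10C_0\sqrt{2\kappa}.\tag{12}$$

For each distinct nonzero link of level $j$, let $\pi_i$ be its unit direction and let $\rho_i=2^{j/2}\gamma/(2A)$.

To prove (a), let $u=x-\hat x$. By (8) and $\|u\|\le R$, some $s\in N$ has $s^\top u\ge\gamma/2$. If $\pi_i^\top u<\rho_i$ held for every nonzero link of $s$, then (12) would give $s^\top u<\gamma/2$, a contradiction.

To prove (b), choose $C_1$ so that $C_1\kappa\ge20A^2$ for all $\kappa\ge\ln2$. Then $\Lambda\rho_i^2\ge5\cdot2^j$ at level $j$. By (11), there are at most $16^{2^j}$ distinct links of that level. The sum in (b) is therefore at most $\sum_{j\ge0}(16e^{-5})^{2^j}<1/2$. ∎

The passage from (11) to half-spaces is the dual form of Talagrand's description of sets of small Gaussian width through convex hulls [25].

## 4 A Branch-and-Bound Algorithm

We now assemble these steps into the dimension-free branch-and-bound (DF-BB) algorithm.

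### 4.1 The DF-BB Algorithm

A node is a nonempty polytope $P\subseteq X$. We write $\mathcal L$ for the list of open nodes and $\ell$ for the least value of $\Psi$ found so far.

**Step 0. Initialization.** Choose polytopes that cover $X$, called *roots*, and an *anchor* point in each. In the basic version the only root is $X$. Put the roots in $\mathcal L$ and set $\ell\leftarrow+\infty$.

**Step 1. Termination.** If $\mathcal L$ is empty, stop: report infeasibility if $\ell=+\infty$, and otherwise return $\ell$ and the incumbent. If $\mathcal L$ is not empty, remove any node $P$. Let $\hat x$ be the point of $P$ nearest to the anchor of its root.

**Step 2. Scenario subproblems.** Solve (5). If $\hat x$ is not remote, maximize $\Psi(\lambda)$ using (6). If $\Psi<\ell$, set $\ell\leftarrow\Psi$, and store $\hat x$ with the solutions of Proposition 1 as the incumbent.

**Step 3. Branching.** Apply Propositions 2 and 3. Add to $\mathcal L$ every nonempty set $P\cap\{x:\pi_i^\top(x-\hat x)\ge\rho_i\}$. Return to Step 1.

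### 4.2 Algorithm Convergence

**Lemma 1** *If a root lies within distance $r$ of its anchor, then its tree has at most $2\exp(\Lambda r^2)$ nodes.*

*Proof* Let $x^0$ be the anchor. Give a node with trial point $\hat x$ the weight $\exp(-\Lambda\|\hat x-x^0\|^2)$. Let $\hat x_i$ be the trial point of its child $i$. Since $\hat x$ is the projection of $x^0$ onto a convex set containing $\hat x_i$,

$$\|\hat x_i-x^0\|^2\ge\|\hat x-x^0\|^2+\|\hat x_i-\hat x\|^2\ge\|\hat x-x^0\|^2+\rho_i^2 .$$

By Proposition 3(b), the children together weigh at most half as much as their parent. The root has weight one, so the whole tree weighs at most two. Each node weighs at least $\exp(-\Lambda r^2)$. ∎

**Theorem 2** *Suppose (A1)–(A3) hold, $\varepsilon,\beta\in(0,1]$, and all certificates used have at most $K$ terms. The DF-BB algorithm stops with $\ell\le F^*$, and it either returns an $(\varepsilon,\beta)$-solution or correctly reports infeasibility. The basic version processes at most*

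$$(2K/\beta)^{C/\varepsilon^2}$$

*nodes. If $K$ is known in advance, a suitable choice of roots gives at most $\exp(CH)$ nodes, where*

$$H=d\,\ln\Big(1+\frac{\kappa}{d\varepsilon^2}\Big)\le\frac{\ln(2K/\beta)}{\varepsilon^2}.\tag{13}$$

*Proof* The trees are finite by Lemma 1. Every $x\in X$ lies in a root. If $x$ lies in a node with $F(x)<\Psi$, then Propositions 2 and 3(a) place it in a child of that node. By finiteness, some node has $\Psi\le F(x)$. Hence $\ell\le F^*$. If $\ell=+\infty$, the problem is infeasible. Otherwise the incumbent satisfies (3) by Proposition 1.

For the basic version, Lemma 1 with $r=R$ gives at most $2\exp(9C_1\kappa/\varepsilon^2)$ nodes. This proves the first bound.

For the second, let $\alpha=\kappa/(d\varepsilon^2)$. If $\alpha\le1$, then $\kappa/\varepsilon^2\le H/\ln2$, and the basic version suffices.

If $\alpha>1$, put $r=R/\sqrt\alpha$. Take as anchors a maximal subset of $X$ with pairwise distances greater than $r$, and as roots their Voronoi cells in $X$. Comparing volumes shows that there are at most $(1+2\sqrt\alpha)^d$ roots. Each lies within $r$ of its anchor, so its tree has at most $2\exp(9C_1d)$ nodes. The product is at most $\exp(CH)$. ∎

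**Corollary 1** *Suppose (A1)–(A4) hold. Run the basic version with $\beta=1$, with $\lambda=L$ fixed in Step 2, and with certificates of at most $2^m$ terms. Store only $\hat x$ as the incumbent. After at most $2^{Cm/\varepsilon^2}$ nodes, each solving one subproblem (6) per scenario, the output satisfies*

$$\ell\le F^*\le F(\hat x)\le\ell+\varepsilon LR .$$

*Proof* All $\delta_\omega$ are zero, so (5) can be skipped. Proposition 2 holds for every $\lambda\ge0$. Hence the node count and the proof of $\ell\le F^*$ are unchanged. By (A4), $\varphi_\omega(L)\ge h(\hat x,\omega)-L\gamma$. Thus $\Psi(L)\ge F(\hat x)-2L\gamma$ at every node, including the one that attains $\ell$. ∎

Three comments on the operations of the algorithm follow. First, the maximization in Step 2 is a one-dimensional concave problem, and Theorem 2 counts it as part of one node. Second, empty children do not change the form of the bounds. In the setting of Lemma 1, children with $\rho_i>2r$ need not be tested, and Proposition 3(b) leaves at most $\exp(4\Lambda r^2)$ others per node. Third, Theorem 1 only asserts existence, so we must show that Step 3 can be carried out. We use Maurey's sampling argument [18] and the filtering of Lin and Vitter [14].

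**Proposition 4** *Given the sets $E_\omega$, the half-spaces of Proposition 3 can be computed deterministically with $(d|\Omega|)^{O(1)}(2K/\beta)^{O(1/\varepsilon^2)}$ operations. An operation is an arithmetic step, a square root, or the solution of a linear or convex quadratic program whose size obeys the same bound.*

*Proof* We first construct $N$. Let $n=\lceil(6R/\gamma)^2\rceil=\lceil324/\varepsilon^2\rceil$ and $n'=\lceil n/\beta\rceil$. Divide $[0,1)$ into intervals of lengths $p_\omega$. For $(a,b)$ uniform on $[0,1)^2$ and $i=1,\dots,n'$, let $\omega_i$ be the scenario whose interval contains $a+ib \bmod 1$. These scenarios are pairwise independent with law $p$. The tuple $(\omega_1,\dots,\omega_{n'})$ is constant on the cells of an arrangement of $O(|\Omega|n'^2)$ lines. So the tuples of positive probability can be listed in time polynomial in $|\Omega|$ and $n'$.

Fix $s=\sum_\omega\mu_\omega s_\omega\in S$. The vectors $(\mu_{\omega_i}/p_{\omega_i})(s_{\omega_i},1)$ have mean $(s,1)$ and mean squared norm at most $2/\beta$. Their average $(\bar s,\bar\mu)$ therefore has mean squared error at most $2/n$. For some listed tuple,

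$$\|\bar s-s\|+|\bar\mu-1|\le2/\sqrt n .$$

Then $\bar s/\bar\mu$ is within $2/\sqrt n$ of $s$, and it lies in the convex hull of $G=\{0\}\cup\bigcup_iE_{\omega_i}$. Sampling $n$ times independently from this convex combination shows that some average of $n$ elements of $G$ is within $1/\sqrt n$ of it. That average is within $3/\sqrt n\le\gamma/(2R)$ of $s$.

Each tuple gives at most $\binom{n'K+n}{n}\le(2K/\beta)^{4n}$ such averages. Let $N$ consist of their projections onto $S$. Projection does not increase the distance to $s$, so $N$ has the required property.

We next construct the sets $N_j$. Let $J\ge0$ be least with $2^{2^J}\ge|N|$, and put $N_J=N$. For $j<J$ and $s,t\in N$, introduce nonnegative variables $y_{jt}$ and $a_{jst}$ with

$$\sum_ty_{jt}\le2^{2^j},\qquad a_{jst}\le y_{jt},\qquad\sum_ta_{jst}=1 .$$

Let $d_j(s)=\sum_ta_{jst}\|s-t\|$, and minimize $\max_s\sum_{j<J}2^{j/2}d_j(s)$. By Theorem 1, this linear program has value at most $C_0\sqrt{2\kappa}$.

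By Markov's inequality, the closed ball of radius $2d_j(s)$ about $s$ carries $y_j$-mass at least $1/2$. Scan $N$ in order of increasing $d_j(s)$. Put $s$ in $N_j$ if its ball is disjoint from those already selected. Then $|N_j|\le2\cdot2^{2^j}$ and $\operatorname{dist}(s,N_j)\le4d_j(s)$ for all $s$. This is (11), and the rest of the proof of Proposition 3 is explicit. ∎

## 5 Illustrative Example and Lower Bounds

In this section the first-stage cost is $c=0$. Several instances use the identity, valid for $|t|\le1$,

$$\min\{y:\ y\ge1-t-2z,\ \ y\ge t-1+2z,\ \ y\ge0,\ z\in\{0,1\}\}=1-|t|.\tag{14}$$

As an illustration, let $X=\{x:\|x\|_1\le1\}$, with $d$ equally likely scenarios and $f(x,i)=1-|x_i|$. Take $\hat x=0$ and $\beta=\lambda=1$. Then $\varphi_i(1)=1-\gamma$ and $\Psi=1-2\gamma$. For $E_i$ we may take the $i$th coordinate vector and its negative, so (8) reads $\|x\|_1\ge\gamma d$. When $d>1/\gamma$, no point of $X$ satisfies it, and one trial point proves $F^*\ge1-2\gamma$. In contrast, every convex minorant of $f(\cdot,i)$ on $X$ is at most zero at the origin.

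### 5.1 Scenario-wise Convexification

The bounds in [7, 17] are no stronger than those obtained by replacing each $f(\cdot,\omega)$ with its convex envelope on the node's region. No branching rule makes such bounds dimension-free.

**Theorem 3** *Let $0<\varepsilon<1/20$ and $d\ge1/\varepsilon^2$. There is an instance satisfying (A1)–(A4), with $m=1$, $L=1$ and $R=2$, that has the following property. Suppose convex sets $P_1,\dots,P_n\subseteq X$ cover $X$, and convex functions $f_{i\omega}\le f(\cdot,\omega)$ on $P_i$ satisfy $\sum_\omega p_\omega f_{i\omega}\ge F^*-\varepsilon LR$ on $P_i$. Then $n\ge(20\varepsilon)^{-d}$.*

*Proof* Let $B$ be the unit ball, and let $X$ be a polytope with $\frac12B\subseteq X\subseteq B$. Obtain $a_\omega$ by rounding a uniformly random unit vector $a$ to a finite set of unit vectors, with error at most $\varepsilon$. Let $f(x,\omega)=1-|a_\omega^\top x|$, using (14). Then $F^*\ge1-d^{-1/2}-\varepsilon\ge1-2\varepsilon$.

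Some $P=P_i$ has volume at least $2^{-d}\operatorname{vol}(B)/n$. The function $u\mapsto\operatorname{vol}(P\cap(u-P))$ has integral $\operatorname{vol}(P)^2$ and vanishes outside $2P$. So for some $\bar x\in P$, the symmetric convex set $Q=(P-\bar x)\cap(\bar x-P)\subseteq B$ has volume at least $2^{-d}\operatorname{vol}(P)$. Urysohn's inequality [21] gives

$$\mathbb E\sup_{u\in Q}a^\top u\ge\big(\operatorname{vol}Q/\operatorname{vol}B\big)^{1/d}\ge n^{-1/d}/4 .$$

For $u\in Q$, convexity yields

$$f_{i\omega}(\bar x)\le\tfrac12f(\bar x+u,\omega)+\tfrac12f(\bar x-u,\omega)\le1-|a_\omega^\top u| .$$

Optimize over $u$ for each $\omega$ and take expectations. We get $1-4\varepsilon\le1-n^{-1/d}/4+\varepsilon$, which is the claim. ∎

On the same instances, Corollary 1 certifies the same accuracy with $2^{C/\varepsilon^2}$ nodes for every $d$.

### 5.2 Arbitrary Decomposition Methods

By a *decomposition protocol* we mean the following. A master knows all data except the vectors $r(\omega)$, each of which is held by its own processor. The master exchanges messages with the processors and then announces the output. All parties have unlimited computing power and may use randomness. No restriction is placed on their subproblems or cuts.

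We use the set disjointness theorem [12]: two parties holding subsets of an $n$-element set must exchange at least a constant times $n$ bits, in the worst case, to decide with probability $2/3$ whether the subsets meet. The functions $g_V$ below follow Feldman [10].

**Theorem 4** *There is a universal $\varepsilon_0>0$ with the following property. Let $d\ge2$, $m\ge1$, $0<\beta\le1$ and $0<\varepsilon\le\varepsilon_0$. Define $H$ by (13) with $K=2^m$. Suppose a decomposition protocol finds an $(\varepsilon,\beta)$-solution, with probability at least $2/3$, on every feasible instance with these parameters. Then it exchanges at least $c_0\exp(c_0H)$ bits on some instance. For $\beta=1$, the same holds for computing an $\varepsilon$-bound under (A4).*

*Proof* We use $k$ first-stage variables, where $2\le k\le d$, and fix the others at zero. Let $U$ be a maximal set of unit vectors in $\mathbb R^k$ with pairwise inner products at most $1-\theta$. The numbers $k$ and $\theta\le1/2$ are chosen below.

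The caps $\{a:u^\top a>1-\theta\}$, $u\in U$, cover the sphere. A cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\sin^{k-1}\phi$, as one sees by writing it as a graph over its base and rescaling. Here $\sin^2\phi\le2\theta$, so

$$|U|\ge(2\theta)^{-(k-1)/2}.\tag{15}$$

Let $X=\operatorname{conv}(U\cup\{0\})$ and $R=2$. For $x\in X$,

$$\|x\|^2\le\max_{u\in U\cup\{0\}}u^\top x.\tag{16}$$

Two *private* scenarios, of probability $1/4$ each, have right-hand sides that encode sets $V_1,V_2\subseteq U$. The other scenarios are *public* and do not depend on these sets. We show that a correct output reveals whether $V_1\cup V_2=U$. This is set disjointness for the complements, with one party simulating the second private processor and the other simulating everything else.

We describe the public scenarios by a continuous distribution. Rounding it to a fine finite net changes the expectations below by an arbitrarily small amount, uniformly in $x$. The gaps we obtain are therefore preserved.

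Put $\sigma=\ln(2^{m+1}/\beta)$ and $\kappa_k=\min\{k,\sigma\}$. In each of two cases we define a number $\eta\ge c_1\sqrt{\kappa_k/k}$, with $c_1\le1$, and we set $\theta=32\varepsilon/\eta$. Let $\zeta$ denote one coordinate of a uniformly random unit vector in $\mathbb R^k$.

*Case 1: $\beta\ge4^{-m}$.* Let $b=\min\{m,k\}$ and $\eta=\sqrt b\,\mathbb E|\zeta|$. We have $\sqrt{2/(\pi k)}\le\mathbb E|\zeta|\le1/\sqrt k$ and $\kappa_k\le3b$. So $\eta\le1$, and $\eta$ has the required lower bound.

Define $g_V(x)=\max\{0,\max_{u\in V}(u^\top x-1+\theta)\}$. On $X$, it is the least $y\ge0$ with $y\ge u^\top x-1+\theta\mathbf 1_{\{u\in V\}}$ for all $u\in U$. Together with $b$ copies of (14), this realizes the cost

$$\sqrt b-b^{-1/2}\sum_{j=1}^b|a_j^\top x|+\eta\,g_V(x)$$

with a fixed matrix $W$. Public scenarios have $V=\emptyset$ and a uniformly random orthonormal system $a_1,\dots,a_b$. Private scenarios have all $a_j=0$, and $V=V_1$ or $V=V_2$. Thus (A4) holds with $L=1$, and

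$$F(x)=\sqrt b-\tfrac\eta2\|x\|+\tfrac\eta4\big(g_{V_1}(x)+g_{V_2}(x)\big).$$

If some $u\in U$ lies outside $V_1\cup V_2$, then $F^*\le F(u)=\sqrt b-\eta/2$. Otherwise (16) gives

$$g_{V_1}(x)+g_{V_2}(x)\ge\|x\|^2-1+\theta\ge2\|x\|-2+\theta,$$

so $F^*\ge\sqrt b-\eta/2+8\varepsilon$. An $\varepsilon$-bound has error at most $2\varepsilon$ and distinguishes these cases. So does the cost of an $(\varepsilon,\beta)$-solution.

*Case 2: $\beta<4^{-m}$.* Now $\beta<1/4$ and $\sigma\le2\ln(1/\beta)$. Define $\eta\in(0,1/2)$ by $\Pr(\zeta\ge2\eta)=\beta$.

To bound $\eta$, write $\zeta=\xi_1/\|\xi\|$ with $\xi$ standard normal in $\mathbb R^k$. Let $\Pr(\xi_1\ge t)=4\beta/3$, so that $t$ is at least a constant times $\sqrt{\ln(1/\beta)}$. Independently of $\xi_1$, we have $\sum_{i\ge2}\xi_i^2\le4k$ with probability at least $3/4$. Hence $2\eta\ge t/\sqrt{t^2+4k}$, which gives the required lower bound.

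A public scenario has cost $1-(a^\top x-\eta)^+$, where $a$ is a uniformly random unit vector. This is the least $y\ge0$ with $y\ge1-z$ and $y\ge1+\eta-a^\top x-3(1-z)$ for some binary $z$. Every scenario also has the rows $u^\top x\le1-\theta\mathbf 1_{\{u\in V\}}$ for $u\in U$. Public scenarios have $V=\emptyset$. Private scenarios have $a=0$, and $V=V_1$ or $V=V_2$. The origin is always feasible.

Let $\Gamma=\mathbb E(\zeta-\eta)^+\ge\eta\beta$. If some $u\in U$ lies outside $V_1\cup V_2$, then $F^*\le1-\Gamma/2$.

Suppose instead that $V_1\cup V_2=U$, and consider an $(\varepsilon,\beta)$-solution. The mean of $\|x_\omega-\hat x\|$ is at most $2\varepsilon$, so both private points $x_\omega$ are within $8\varepsilon$ of $\hat x$. By (16),

$$\|\hat x\|^2\le1-\theta+8\varepsilon\le1-\theta/2,\qquad\text{so}\qquad\|\hat x\|\le\nu:=1-8\varepsilon/\eta .$$

For every set $I$ of scenarios, the CVaR bound gives

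$$\sum_{\omega\in I}p_\omega\|x_\omega-\hat x\|\le2\varepsilon\max\{p(I),\beta\}\le2\varepsilon p(I)+2\varepsilon\beta .$$

Apply this to $I=\{\omega:a_\omega^\top x_\omega>\eta\}$, which contains only public scenarios. Since $\eta-2\varepsilon\ge\nu\eta>0$,

$$\sum_\omega p_\omega(a_\omega^\top x_\omega-\eta)^+\le\tfrac12\mathbb E\big(\|\hat x\|\zeta-\eta+2\varepsilon\big)^++2\varepsilon\beta\le\tfrac12\nu\Gamma+2\varepsilon\beta\le\tfrac12\Gamma-2\varepsilon\beta .$$

The solution therefore costs at least $1-\Gamma/2+2\varepsilon\beta$. Its cost again distinguishes the two cases.

*Choice of $k$.* Let $\alpha^*=(64/c_1)^4$ and $\varepsilon_0=(2\alpha^*)^{-1/2}$. Take

$$k=\min\{d,\lfloor\sigma/(\alpha^*\varepsilon^2)\rfloor\}\ge2 .$$

Then $\alpha_k:=\kappa_k/(k\varepsilon^2)\ge\alpha^*$, and $1/(2\theta)\ge c_1\sqrt{\alpha_k}/64\ge\alpha_k^{1/4}$. In particular $\theta\le1/2$, and (15) gives $\ln|U|\ge(k/16)\ln\alpha_k$.

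If $k=d$, this is at least $H/32$. If $k<d$, it is at least $\sigma/(32\alpha^*\varepsilon^2)\ge H/(32\alpha^*)$. The disjointness theorem completes the proof. ∎

In particular, a method that exchanges at most $b_0$ bits per node with each processor needs at least $c_0\exp(c_0H)/b_0$ nodes, since the proof counts only the messages of one processor.

### 5.3 Instances of Polynomial Size

We use the Gap Exponential Time Hypothesis (Gap-ETH) [9, 15] in its bounded-occurrence form. It asserts that there are constants $\delta,\delta',D>0$ for which the following task cannot be done in time $O(2^{\delta'n})$. The input is a 3-CNF formula with $n$ variables, each occurring at most $D$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\delta n$ clauses. A related hardness result for learning with margins appears in [8].

**Theorem 5** *Under Gap-ETH there is a constant $\delta''>0$ with the following property. For no fixed $m\ge1$ can an $\varepsilon$-bound be computed, for all $\varepsilon$ and all rational instances satisfying (A1)–(A4), in time $2^{\delta''m/\varepsilon^2}$ times a polynomial in the input length.*

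*Proof* Let $n\ge m$. The reduction of [11] replaces each clause by ten clauses of at most two literals, using one new variable. The best value of that variable satisfies seven of the ten if the original clause holds, and six otherwise. We obtain $d\le(D+1)n$ variables, each occurring at most $4D$ times, and at most $10Dn$ clauses. In the satisfiable case the least number of violated clauses is a known value. In the other case it is larger by at least $\delta n$.

Let $X=[-1,1]^d$, and read literals as $\pm x_i$. Give a clause with literals $l_1,l_2$, possibly equal, the cost $\min\{1-l_1,1-l_2\}$. This is the least $y\ge0$ with $y\ge1-l_1-2z$ and $y\ge1-l_2-2(1-z)$ for some binary $z$.

Divide the clauses into groups of $m$, padding the last group with zero costs. Make the groups equally likely scenarios, so that $|\Omega|\le11Dn/m$. Each scenario cost is a minimum of affine functions whose gradients have squared norm at most $4Dm$. We may thus take $L=O(\sqrt m)$ and $R=O(\sqrt n)$.

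The function $F$ is concave, so it is minimized at a vertex. There it equals $2/|\Omega|$ times the number of violated clauses. The two cases therefore differ in $F^*$ by at least $2\delta m/(11D)$. An $\varepsilon$-bound distinguishes them for some $\varepsilon=\Theta(\sqrt{m/n})$, with constants depending only on $\delta$ and $D$. Then $m/\varepsilon^2=O(n)$, and a sufficiently small $\delta''$ contradicts Gap-ETH. ∎

## 6 Conclusion

Once a small violation of nonanticipativity is tolerated, the second-stage disjunctions do control the size of a first-stage tree. For fixed tolerances, the tree is polynomial in the size of the single-scenario trees, uniformly in the dimension and the number of scenarios. With Lipschitz costs, the method yields an ordinary first-stage decision with a certified gap. The exponent is matched by a communication lower bound, and scenario-wise convexification admits no dimension-free bound.

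The results concern worst-case complexity. The constants inherited from Theorem 1 are large, the conic subproblems can be harder than (2), and the method has not been tested computationally. Finding a simpler branching rule with the same guarantee remains open.
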